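# Submodular Minimization under Finite-Variance Noise: Optimal Rates with Polynomially Many Evaluations and an Unconditional Statistical–Computational Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A submodular function on $n$ elements is to be minimized from $T$ independent unbiased samples. Each sample value has second moment at most 1. The samples need not be submodular, and the noise may be arbitrarily correlated across sets. Unlimited evaluation of the samples gives error $O(\sqrt{n/T})$. We prove that, with between $2n^3$ and polynomially many evaluations per sample, the minimax error is instead

$$\tilde\Theta\Big(\min\Big\{1,\ (n/T)^{1/3},\ n^{2/3}/\sqrt T\Big\}\Big)$$

for large $n$ and $T\le e^{cn}$, where $c>0$ is a constant. The gap requires no complexity assumption. At $T=n^2$, reaching error $O(\sqrt{n/T})$ takes $\exp(\Omega(n^{1/4}))$ evaluations. For $T\le n^2$, the optimal rate is attained in polynomial time with $n$ evaluations per sample. For larger $T$, the upper bound controls evaluations but not running time. The upper bounds also cover samples with values in $[-1,1]$, whereas the lower bound uses heavy tails.

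## TECHNICAL FIELD

This paper concerns submodular function minimization (SFM) with multiple-point noisy feedback, and in particular the number of samples needed when each sample can be evaluated polynomially often.

## BACKGROUND ART

Patent Literature 1 and Non Patent Literature (NPL) 1 treat samples with values in $[-1,1]$, each evaluated at $k\le n+1$ sets. They obtain error $O(n^{3/2}/\sqrt{kT})$. If every sample is submodular and $k\ge2$, this improves to $O(n/\sqrt{kT})$. At $k=n+1$, the two rates are $n/\sqrt T$ and $\sqrt{n/T}$. The first rate needs only bounded second moments.

NPL 2 treats online SFM. NPL 3 gives regret $\tilde O(n^{3/2}\sqrt T)$ for stochastic single-point feedback. NPL 4 obtains error $\varepsilon$ from values accurate to $\varepsilon/(8n)$. For samples that are not submodular, we know of no published guarantee better than $n/\sqrt T$ with polynomially many evaluations.

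The proofs below borrow several ideas.

- Hiding a random set from value queries is a standard technique (NPL 5). NPL 6 gives related lower bounds for approximately convex functions.
- Hiding a mean in a rare event is standard in heavy-tailed estimation (NPL 7).
- NPL 8 uses $\ell_\infty$ smoothing of the Lovász extension.
- Our quadratic lower model is modeled on the surrogates of NPL 9 and NPL 10, and the Bayesian reduction follows NPL 11.

## CITATION LIST

### Patent Literature

1. S. Ito, US Patent 12,271,837 B2, 2025.

### Non Patent Literature

1. S. Ito, Submodular function minimization with noisy evaluation oracle, NeurIPS, 2019.
2. E. Hazan and S. Kale, Online submodular minimization, JMLR 13, 2012.
3. H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo, Online Newton method for bandit convex optimisation, arXiv:2406.06506.
4. M. El Halabi and S. Jegelka, Optimal approximation for unconstrained non-submodular minimization, ICML, 2020.
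5. Z. Svitkina and L. Fleischer, Submodular approximation: sampling-based algorithms and lower bounds, SIAM J. Comput. 40, 2011.
6. A. Risteski and Y. Li, Algorithms and matching lower bounds for approximately-convex optimization, NIPS, 2016.
7. L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira, Sub-Gaussian mean estimators, Ann. Statist. 44, 2016.
8. D. Chakrabarty, A. Graur, H. Jiang and A. Sidford, Parallel submodular function minimization, NeurIPS, 2023.
9. S. Bubeck, R. Eldan and Y. T. Lee, Kernel-based methods for bandit convex optimization, J. ACM 68, 2021.
10. T. Lattimore and A. György, A second-order method for stochastic bandit convex optimisation, COLT, 2023.
11. S. Bubeck, O. Dekel, T. Koren and Y. Peres, Bandit convex optimization: $\sqrt T$ regret in one dimension, COLT, 2015.
12. Y. Bartal, Probabilistic approximation of metric spaces and its algorithmic applications, FOCS, 1996.
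13. J. Tropp, Freedman's inequality for matrix martingales, Electron. Commun. Probab. 16, 2011.
14. F. Bach, Learning with submodular functions: a convex optimization perspective, Found. Trends Mach. Learn. 6, 2013.

## SUMMARY

### Technical Problem

In price optimization, the expected loss can be submodular even though the loss on a particular day is not. Minimizing the expected loss is then computationally easy if that loss is known. Estimating it at all $2^n$ sets is statistically easy. The question is whether these two facts can be combined into an efficient method with error $\sqrt{n/T}$, and, if not, what the best rate is.

### Solution to Problem

We answer this question, up to logarithms, for finite-variance noise and polynomially many evaluations.

- A first aspect is a polynomial-time method with error $O((n/T)^{1/3})$ and $k=n$ (Theorem 1).
- A second aspect is a method with error $\tilde O(n^{2/3}/\sqrt T)$ and $k=2n^3$, with no bound on running time (Theorem 2).
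- A third aspect is a lower bound matching both (Theorem 3).

### Advantageous Effects

For $\varepsilon$ between $1/\mathrm{poly}(n)$ and a small constant, the number of samples needed with polynomially many evaluations is

$$\tilde\Theta\Big(\frac{n}{\varepsilon^2}\min\Big\{\frac1\varepsilon,\ n^{1/3}\Big\}\Big).$$

The earlier guarantee is $O(n^2/\varepsilon^2)$, and unlimited evaluation needs only $O(n/\varepsilon^2)$.

## DESCRIPTION OF EMBODIMENTS

**⟨Problem Setting⟩**

Let $n\ge2$. An *instance* is the law of a random function $\hat f:2^{[n]}\to\mathbb R$ such that

$$f:=\mathbb E\hat f\ \text{ is submodular},\qquad \mathbb E\,\hat f(S)^2\le1\ \text{ for all }S.$$

In round $t\in[T]$, the algorithm chooses $k$ sets and observes an independent copy $\hat f_t$ on them. After the last round it outputs $\hat S$. Its error is $E_T=f(\hat S)-\min f$. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log(nT)$. Sets are identified with their indicator vectors.

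For $k=2^n$, clamp all values to $[-\sqrt{T/n},\sqrt{T/n}]$ and minimize the sample average. Clamping changes each mean by at most $\sqrt{n/T}$. Bernstein's inequality and a union bound therefore give $\mathbb E E_T=O(\sqrt{n/T})$.

**⟨Lovász Extension and Its Subgradient⟩**

Let $u:2^V\to\mathbb R$ be arbitrary and let $x\in\mathbb R^V$. Sort $V$ by decreasing $x_i$, breaking ties by index. The *greedy vector* has coordinates $y^u_i(x)=u(B\cup\{i\})-u(B)$, where $B$ is the set of predecessors of $i$. The extension $\tilde u(x)=\langle y^u(x),x\rangle$ is continuous and piecewise linear, and

$$\tilde u(x)-\tilde u(x')=\int_{\mathbb R}\big[u(\{x\ge\theta\})-u(\{x'\ge\theta\})\big]\,d\theta. \tag{1}$$

In particular, thresholding $x\in[0,1]^V$ at a uniform $\theta\in[0,1]$ gives expected value $u(\emptyset)+\tilde u(x)$.

If $u$ is submodular, then $\tilde u$ is convex and $y=y^u(x)$ is a subgradient at $x$. Moreover, $\langle y,S\rangle\le u(S)-u(\emptyset)$ for all $S$, with equality at $S=V$ (NPL 14). It follows that $\|y\|_1\le6\|u\|_\infty$.

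### First Example Embodiment

**⟨Procedure of Optimization Method⟩**

Put $s=(n(1+n/k)/T)^{1/3}$. We may assume $s\le1$, since otherwise any output has error $O(s)$. Let $Z$ have independent coordinates with distribution function $\sin^2(\pi z/2s)$ on $[0,s]$. The convex function $F(x)=\mathbb E\tilde f(x+Z)$ is within $6s$ of $\tilde f$.

At $x\in[0,1]^n$, let $p_i(\theta)=\Pr(x_i+Z_i\ge\theta)$. One draw consists of the following steps.

1. Choose $\theta$ uniformly in $[0,2]$.
2. Form $B$ by including each $i$ independently with probability $p_i=p_i(\theta)$.
3. Put $\chi_i=(B_i-p_i)/\sqrt{p_i(1-p_i)}$ if $0<p_i<1$, and $\chi_i=0$ otherwise.
4. Return $(2\pi/s)\hat f_t(B)\chi$.

Let $\hat g_t$ be the average of $k$ independent draws. Run projected stochastic gradient descent on $[0,1]^n$ with these vectors, and round the average iterate by a uniform threshold.

**⟨Auxiliary Theorem 1⟩** *Given $x$, the mean of $\hat g_t$ is a subgradient of $F$ at $x$, and $\mathbb E\|\hat g_t\|^2\le2\pi^2(1+n/k)/s$.*

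*Proof.* The density of $x_i+Z_i$ at $\theta$ is $(\pi/s)\sqrt{p_i(1-p_i)}$. For any $u$, put

$$c_i(\theta):=\mathbb E[u(B)\chi_i\mid\theta]=\sqrt{p_i(1-p_i)}\ \mathbb E[u(B\cup\{i\})-u(B\setminus\{i\})\mid\theta].$$

Then $\mathbb Ey_i^u(x+Z)=(\pi/s)\int_0^2c_i$, which proves the first claim.

Each $c_i$ is supported on an interval of length $s$. Given $\theta$, the nonzero $\chi_i$ are orthonormal. The Cauchy–Schwarz and Bessel inequalities give

$$\|\mathbb Ey^u(x+Z)\|^2\le\frac{\pi^2}{s}\int_0^2\sum_ic_i^2\le\frac{\pi^2}{s}\int_0^2\mathbb E[u(B)^2\mid\theta]\,d\theta.$$

Taking $u=\hat f_t$ shows that $\mathbb E[\hat g_t\mid\hat f_t]$ has second moment at most $2\pi^2/s$. A single draw has second moment at most $(2\pi/s)^2ns/2$. Averaging divides its conditional variance by $k$. ∎

**⟨Effects⟩**

**⟨Theorem 1⟩** *For every $k\ge1$, the method runs in time $\mathrm{poly}(n,k,T)$ and satisfies*

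$$\mathbb EE_T=O\Big(\big(n(1+n/k)/T\big)^{1/3}\Big).$$

*Proof.* With unbiased subgradients of second moment at most $G^2$ and the standard step size, projected stochastic gradient descent on $[0,1]^n$ has expected error at most $G\sqrt{n/T}$. Hence $\mathbb EE_T\le12s+O(\sqrt{n(1+n/k)/(sT)})=O(s)$. ∎

### Second Example Embodiment

The first method pays a smoothing bias $s$, so $s$ must shrink as $T$ grows. The second method keeps $s$ near $n^{-1/3}$ for every $T$. It cancels the bias with a quadratic correction, and it adapts the smoothing to the current uncertainty about the minimizer.

In this embodiment, put

$$\Lambda=\log(32nT),\qquad N=\lceil n^{2/3}\rceil,\qquad s=\frac1{20\sqrt{N\Lambda}},\qquad K=\lceil\log_2n\rceil,\qquad r_\ell=2^{-\ell}.$$

**⟨Reduction to a Known Prior⟩**

Clamp each value of $\hat f_t$ to $[-\sqrt T,\sqrt T]$, and round it randomly and without bias to an adjacent integer. Call the resulting function $u_t$. For each instance $\mathcal D$ and each set $S$,

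$$\|u_t\|_\infty\le2\sqrt T,\qquad \mathbb E[u_t(S)^2\mid\mathcal D]\le2,\qquad \big\|\mathbb E[u_t\mid\mathcal D]-f\big\|_\infty\le T^{-1/2}. \tag{2}$$

There are finitely many deterministic algorithms acting on these answers. By the minimax theorem, it suffices to bound the Bayes error uniformly over finitely supported priors on instances.

Fix such a prior. Let $S^*$ be a minimizer of $f$ chosen by a fixed rule. Let $\mathcal F_t$ be the history through round $t$, including the algorithm's random choices. In round $t$, let $\nu$ be the law of $S^*$ given $\mathcal F_{t-1}$, and put

$$\mu=\mathbb E_\nu S,\qquad d(i,j)=\Pr\nolimits_\nu(S_i\ne S_j).$$

The function $d$ is a pseudometric. The round index is omitted when it is not needed.

**⟨Windows and Perturbation⟩**

Sort the elements by decreasing $\mu_i$. Cut this order greedily into *windows*, each having at most $N$ elements and $\mu$-range at most $s$. The number of windows is

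$$L\le n/N+1/s+1=\tilde O(n^{1/3}).$$

For a window $W$, let $A_W$ be the union of the earlier windows. Put $u_W(B)=u(A_W\cup B)$ for $B\subseteq W$.

**⟨Auxiliary Theorem 2⟩** *For each $r>0$, there are nonnegative functions $\psi_\alpha$ on $W$ that sum to 1 and have the following properties. Each support has diameter at most $r$. Each point lies in $O(\Lambda)$ supports. Finally, $\sum_\alpha|\psi_\alpha(i)-\psi_\alpha(j)|=O(\Lambda\,d(i,j)/r)$.*

*Proof.* We use the padded decomposition theorem (NPL 12). A pseudometric on at most $n$ points has a random partition into clusters of diameter at most $r$ such that each ball of radius $\delta=\Omega(r/\log n)$ lies in one cluster with probability at least $1/2$.

By a Chernoff bound, there are $q=O(\log n)$ such partitions in which each ball is uncut at least $q/4$ times. For each cluster $\alpha$ of each partition, put $\varphi_\alpha(i)=\min\{1,d(i,W\setminus\alpha)/\delta\}$. Then $\sum_\alpha\varphi_\alpha\ge q/4$ and $\sum_\alpha|\varphi_\alpha(i)-\varphi_\alpha(j)|\le2q\,d(i,j)/\delta$. Normalize these functions to sum to 1. ∎

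For each level $\ell\in[K]$, take such a family with $r=r_\ell$. Level 0 consists of the constant function 1. Let $\mathcal B_\ell$ be the family of nonzero products $b=\psi_\alpha\psi_\beta$, with $\alpha$ of level $\ell$ and $\beta$ of level $\ell-1$. These products sum to 1, and each point lies in $O(\Lambda^2)$ of their supports. For a constant $C_1\ge1$, they satisfy $\sum_b|b(i)-b(j)|\le C_1\Lambda\,d(i,j)/r_\ell$.

Let $\Sigma$ be the covariance matrix of $(S_i)_{i\in W}$ under $\nu$, and put $s'=s/(5C_1\Lambda\sqrt K)$. Draw $G\sim\mathcal N(0,s^2(I+\Sigma)^{-1})$ and independent standard Gaussians $\gamma_b$. Define vectors in $\mathbb R^W$ by

$$Z=\Sigma G,\qquad Z'=s'\sum_{\ell=1}^Kr_\ell\sum_{b\in\mathcal B_\ell}\gamma_b\,b,\qquad X=\mu_W+Z+Z'.$$

Every coordinate of $Z$ and of $Z'$ has variance at most $s^2$.

Let $e=e_i-e_j$. Since $|\mu_i-\mu_j|\le\min\{d(i,j),s\}$, we have $e^\top\Sigma e=d(i,j)-(\mu_i-\mu_j)^2\ge d(i,j)/2$. By Cauchy–Schwarz,

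$$\operatorname{Var}(Z_i-Z_j)\ge\frac{s^2(e^\top\Sigma e)^2}{e^\top(I+\Sigma)e}\ge\frac{s^2d(i,j)^2}{12}\ge2\operatorname{Var}(Z'_i-Z'_j). \tag{3}$$

**⟨Procedure of Optimization Method⟩**

In round $t$, repeat the following $n^2$ times independently. Draw $X$ in every window, sort each window by its $X$, and evaluate $u_t$ on the resulting maximal chain of $[n]$. This uses $n^2(n+1)\le2n^3$ evaluations.

After round $T$, choose $t$ uniformly and round $\mu_t$ by a uniform threshold.

The analysis uses the following quadratic model, which is linear in $u$:

$$Q^u(S)=\sum_W\mathbb E\Big[w(S)\,\big\langle y^{u_W}(X),\,S\cap W\big\rangle\Big],\qquad w(S)=1+2\langle G,\,(S\cap W)-\mu_W\rangle.$$

The expectation is over the Gaussians of the window.

**⟨Auxiliary Theorem 3⟩** *Let $f$ be submodular with $\|f\|_\infty\le3n$. Then*

$$Q^f(S)\le f(S)-f(\emptyset)+1/T\quad\text{for all }S,\qquad\text{and}\qquad \mathbb E_{S\sim\nu}Q^f(S)\ge\tilde f(\mu).$$

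*Proof.* Submodularity gives $\sum_W[f_W(S\cap W)-f_W(\emptyset)]\le f(S)-f(\emptyset)$. Write $y=y^{f_W}(X)$. The slack $f_W(S\cap W)-f_W(\emptyset)-\langle y,S\cap W\rangle$ lies in $[0,24n]$. The weight $w(S)$ is Gaussian with mean 1 and variance at most $4s^2N=1/(100\Lambda)$, so its negative part has mean at most $e^{-50\Lambda}$. Multiplying the slack by $w(S)$, taking expectations and summing over windows proves the first claim.

For the second claim we need a comparison of Sudakov–Fernique type. Suppose centered Gaussian vectors $U,U'$ satisfy $\operatorname{Var}(U_i-U_j)\le\operatorname{Var}(U'_i-U'_j)$ for all $i,j$. Then

$$\mathbb E\tilde f_W(x+U)\le\mathbb E\tilde f_W(x+U'). \tag{4}$$

Indeed, by (1), $\tilde f_W$ is submodular on $\mathbb R^W$ and has constant derivative along the all-ones vector. After mollification, its Hessian $H$ therefore has nonpositive off-diagonal entries and zero row sums. Take $U,U'$ independent. Along $\sqrt{1-a}\,U+\sqrt a\,U'$, the derivative of the expectation in $a$ is

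$$\tfrac12\sum_{i<j}\mathbb E[-H_{ij}]\,\big(\operatorname{Var}(U'_i-U'_j)-\operatorname{Var}(U_i-U_j)\big)\ge0.$$

Removing the mollification proves (4).

By (3), the comparison applies to $U=Z/2+3Z'/2$ and $U'=Z+Z'$. Together with the subgradient inequality, it gives

$$\mathbb E\tilde f_W(X)\ \ge\ \mathbb E\tilde f_W\big(X-\tfrac12(Z-Z')\big)\ \ge\ \mathbb E\tilde f_W(X)-\tfrac12\mathbb E\langle y,Z-Z'\rangle.$$

Hence $\mathbb E\langle y,Z-Z'\rangle\ge0$.

Finally, $\mathbb E_{S\sim\nu}[w(S)(S\cap W)]=\mu_W+2Z=X+Z-Z'$. The contribution of $W$ to $\mathbb E_\nu Q^f$ is therefore at least

$$\mathbb E\langle y,X\rangle=\mathbb E\tilde f_W(X)\ge\tilde f_W(\mu_W).$$

These quantities sum to $\tilde f(\mu)$. ∎

**⟨Features⟩**

We next construct coordinates in which the noise is small. The metric $d$ changes between rounds, so coordinates are added over time and never removed.

For $i,c\in[n]$ and $\ell\in[K]$, put

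$$p_{i\ell}(c)=\frac{e^{-d(i,c)/r_\ell}}{D_{i\ell}},\qquad D_{i\ell}=\sum_{c'\in[n]}e^{-d(i,c')/r_\ell}\in[1,n].$$

A *slot owned by $i$* is a tuple $(i,\ell,c,q)$, where $q\in[1/(32n),1]$ is a power of 2. It becomes active in the first round in which $p_{i\ell}(c)\ge q$. Its feature is $\sqrt{q/r_\ell}\,(S_i-S_c)$. Each $i$ also owns one permanently active slot with feature $S_i$.

Let $\Psi_t(S)$ be the vector of features active in round $t$, with zeros in the other slots.

**⟨Auxiliary Theorem 4⟩** $\ \mathbb E\|\Psi_T(S^*)\|^2=O(n\Lambda^5)$.

*Proof.* Fix $i,\ell,q$. For each $c$, the process $x_t=d_t(i,c)/r_\ell$ is a nonnegative martingale. At the activation round $\tau$, we have $x_\tau\le\log(1/q)\le\Lambda$. The conditional mean of the squared feature at $S^*$ is then $qx_\tau\le q\Lambda$.

Call an activated $c$ a *survivor* if $x_t<x_\tau+1$ for all $t\ge\tau$. By the maximal inequality for nonnegative martingales, this has conditional probability at least $1/(\Lambda+1)$.

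Consider the survivors activated when $D_{i\ell}\in[z,2z)$. Each contributes at least $qz/e$ to $D_{i\ell}$ from its activation onward. At the last of their activation rounds, $D_{i\ell}<2z$. There are consequently at most $2e/q$ of them.

Summing over dyadic $z$ gives $O(\Lambda/q)$ survivors on every history. The expected number of activations is thus $O(\Lambda^2/q)$, and their expected contribution is $O(\Lambda^3)$. Sum over the $O(n\Lambda^2)$ choices of $i,\ell,q$. ∎

**⟨Auxiliary Theorem 5⟩** *Fix a round $t$ and a window $W$. There are vectors $a^u(G)$, linear in $u$ and supported on active slots owned by elements of $W$, such that*

$$\mathbb E\big[\langle y^{u_W}(X),S\cap W\rangle\mid G\big]=\langle a^u(G),\Psi_t(S)\rangle\quad\text{for all }u\text{ and }S.$$

*Moreover,*

$$V_W(u):=\mathbb E_G\|a^u(G)\|^2\le\sum_Bm(B)\,u_W(B)^2+O(\|u\|_\infty^2/T),$$

*where $m\ge0$ has total mass $\tilde O(1)$ and depends only on $W$ and $\mathcal F_{t-1}$.*

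*Proof.* **Step 1: anchors.** For $\psi_\alpha$ of level $\ell\ge1$, choose $i_0$ in its support. Let $\kappa_\alpha$ be $p_{i_0\ell}$ conditioned on $\{c:p_{i_0\ell}(c)\ge1/(2n)\}$. This event has mass at least $1/2$. Put $\bar S_\alpha=\sum_c\kappa_\alpha(c)S_c$. At level 0, put $\bar S_\alpha=0$.

If $i$ is in the support of $\psi_\alpha$, then $p_{i\ell}\ge e^{-2}p_{i_0\ell}$. Each $c$ in the support of $\kappa_\alpha$ therefore has an active slot $(i,\ell,c,q)$ with $q\ge\kappa_\alpha(c)/30$. Consequently, $S_i-\bar S_\alpha$ is a linear combination of features owned by $i$, with squared coefficient norm at most $30r_\ell$. The same holds at level 0.

**Step 2: expansion.** For $i\in W$, telescoping over levels gives

$$S_i=\sum_{\alpha\text{ of level }K}\psi_\alpha(i)(S_i-\bar S_\alpha)+\sum_{\ell=1}^K\ \sum_{b=\psi_\alpha\psi_\beta\in\mathcal B_\ell}b(i)(\bar S_\alpha-\bar S_\beta).$$

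Let $n_b$ be the size of the support of $b$. Write $\bar S_\alpha-\bar S_\beta$ as the average of $(S_j-\bar S_\beta)-(S_j-\bar S_\alpha)$ over $j$ in that support.

Let $y=y^{u_W}(X)$ and $\bar y=\mathbb E[y\mid G]$. Multiply the expansion by $\bar y_i$, sum over $i$, and apply Step 1. This defines $a^u(G)$. Each owner receives $O(\Lambda^3)$ terms, so

$$\|a^u(G)\|^2\le O(\Lambda^3)\Big[r_K\|\bar y\|^2+\sum_{\ell=1}^K\sum_{b\in\mathcal B_\ell}\frac{r_\ell}{n_b}\langle\bar y,b\rangle^2\Big]. \tag{5}$$

We have $r_K\le1/n$, and $\|y\|^2$ is at most four times the sum of $u_W^2$ along a chain. The first term of (5) thus has the required form.

**Step 3: one level.** Fix $\ell$, put $\tau=s'r_\ell$, and write $X=X^0+\tau\sum_{b\in\mathcal B_\ell}\gamma_bb$. By Jensen's inequality, it suffices to bound the level-$\ell$ term after conditioning on all the other Gaussians, and then to average over them.

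As a function of $\gamma_b$, the value $\tilde u_W(X)$ has derivative $\tau\langle y,b\rangle$ outside a finite set. Gaussian integration by parts and (1) give

$$\mathbb E\langle y,b\rangle=\frac1\tau\int c_b(\theta)\,d\theta,\qquad c_b(\theta)=\mathbb E\big[\gamma_b\,u_W(\{X\ge\theta\})\big].$$

Let $h=10\tau\sqrt\Lambda$. Let $J_b$ be the set of thresholds within $h$ of $X_i^0$ for some $i$ in the support of $b$. Then $|J_b|\le2hn_b$.

Replacing $X$ by $X-\tau\gamma_bb$ makes $c_b$ zero. This replacement changes the level set at $\theta$ with probability at most

$$\sum_{i\in\operatorname{supp}b}2\exp\big(-(\theta-X_i^0)^2/2\tau^2\big).$$

By Cauchy–Schwarz, thresholds outside $J_b$ contribute $O(ne^{-25\Lambda}\|u\|_\infty)$ to $\mathbb E\langle y,b\rangle$. Their total contribution to (5) is $O(\|u\|_\infty^2/T)$.

Put $J=[\min_iX_i^0-h,\ \max_iX_i^0+h]$. The Cauchy–Schwarz and Bessel inequalities give

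$$\sum_b\frac{r_\ell}{n_b}\Big(\frac1\tau\int_{J_b}c_b\Big)^2\le\frac{2hr_\ell}{\tau^2}\int_J\sum_bc_b^2\le\frac{20\sqrt\Lambda}{s'}\int_J\mathbb E\,u_W(\{X\ge\theta\})^2\,d\theta.$$

The $\mu$-range of $W$ is at most $s$, so $\mathbb E|J|=O(s\sqrt\Lambda)$. After averaging, the right side is a weighted sum of values $u_W(B)^2$. Its weights do not depend on $u$, and they total $O(\Lambda s/s')=\tilde O(1)$. Summing over levels completes the proof. ∎

**⟨Effects⟩**

**⟨Theorem 2⟩** *For all $n\ge2$ and $T\ge1$, there is a randomized algorithm with $k\le2n^3$ such that $\mathbb EE_T=\tilde O(n^{2/3}/\sqrt T)$ on every instance. No bound on its running time is asserted.*

*Proof.* By Auxiliary Theorem 5,

$$Q_t^u(S)=\langle v^u,\Psi_t(S)\rangle+S^\top Y^u\,\Psi_t(S).$$

Here $v^u$ has blocks $v_W=\mathbb E[(1-2\langle G,\mu_W\rangle)a^u(G)]$. The matrix $Y^u$ is block diagonal, with blocks $Y_W=2\mathbb E[G\,a^u(G)^\top]$. Since $\operatorname{Cov}G\preceq s^2I$, Cauchy–Schwarz gives

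$$\|v_W\|^2\le2V_W(u),\qquad\|Y_W\|_{\rm op}^2\le4s^2V_W(u). \tag{6}$$

**Bias.** Auxiliary Theorem 3 gives

$$f(\emptyset)+\tilde f(\mu_t)-f(S^*)\le\mathbb E_{S\sim\nu_t}Q_t^f(S)-Q_t^f(S^*)+1/T. \tag{7}$$

For $u=\mathbb E[u_t\mid\mathcal D]-f$, (2) implies $V_W(u)=\tilde O(1/T)$. Therefore

$$|Q_t^u(S)|\le\tilde O(T^{-1/2})\,(\sqrt L+s\sqrt n)\,\|\Psi_t(S)\|.$$

Given $\mathcal F_{t-1}$, the set $S^*$ has law $\nu_t$. By Auxiliary Theorem 4, replacing $f$ by $u_t$ on the right of (7) thus changes its expectation by $\tilde O(n^{2/3}/\sqrt T)$.

**Reduction to martingales.** Let $\hat Q_t$ be the empirical version of $Q_t^{u_t}$ formed from the $n^2$ draws. It is $\mathcal F_t$-measurable, and it is unbiased given $(\mathcal D,\mathcal F_{t-1},u_t)$. Write

$$\hat Q_t(S)=Q_t^{u_t}(S)+S^\top R_tS,$$

placing linear terms on the diagonal of $R_t$. The coefficients of one draw are $(1-2\langle G,\mu_W\rangle)y_i$ and $2G_jy_i$, for $i,j$ in a common window. By (2) and $s^2N\le1$, their expected sum of squares is $O(n)$. Hence $\mathbb E\|R_t\|_F^2=O(1/n)$.

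Let $\Delta_t=\mathbb E[\,\cdot\mid\mathcal F_t]-\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, applied to a function separately at each fixed $S$. An $\mathcal F_{t-1}$-measurable function has the same expectation at $S^*$ as under $\nu_t$. Summing (7) therefore gives

$$T\,\mathbb EE_T\le-\mathbb E\sum_t(\Delta_t\hat Q_t)(S^*)+\tilde O(n^{2/3}\sqrt T). \tag{8}$$

The coefficients in round $t$ vanish on inactive slots, and the set of those slots is $\mathcal F_{t-1}$-measurable. Thus, simultaneously for all $S$,

$$\sum_t(\Delta_t\hat Q_t)(S)=\langle\mathbf v,\Psi_T(S)\rangle+S^\top\mathbf Y\Psi_T(S)+S^\top\mathbf RS,$$

where $\mathbf v=\sum_t\Delta_tv^{u_t}$, $\mathbf Y=\sum_t\Delta_tY^{u_t}$ and $\mathbf R=\sum_t\Delta_tR_t$.

**Martingale bounds.** By (2), $\mathbb E[V_W(u_t)\mid\mathcal F_{t-1}]=\tilde O(1)$, and $V_W(u_t)=\tilde O(T)$ always. Orthogonality of martingale differences gives

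$$\mathbb E\|\mathbf v\|^2=\tilde O(LT),\qquad \mathbb E\|\mathbf R\|_F^2=O(T/n).$$

For $\mathbf Y$ we use the matrix Freedman inequality (NPL 13). Suppose a $d_1\times d_2$ martingale starts at zero and has increments of operator norm at most $\rho$. Suppose its row and column predictable variations have norm at most $\sigma^2$. Then its norm exceeds $x$ with probability at most

$$(d_1+d_2)\exp\Big(-\frac{x^2/2}{\sigma^2+\rho x/3}\Big).$$

Each increment of $\mathbf Y$ is block diagonal for an $\mathcal F_{t-1}$-measurable partition. Its conditional variance matrices are therefore block diagonal, and their norms are maxima over windows. By (6), we can take $\sigma^2=\tilde O(s^2T)$ and $\rho=\tilde O(s\sqrt T)$. The dimensions are polynomial in $n$, so $\mathbb E\|\mathbf Y\|_{\rm op}^2=\tilde O(s^2T)$.

By Cauchy–Schwarz and Auxiliary Theorem 4, the first term on the right of (8) is at most

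$$\tilde O\big(\sqrt{nLT}+ns\sqrt T+\sqrt{nT}\big)=\tilde O(n^{2/3}\sqrt T).$$

This bound is uniform over priors, which proves the theorem. ∎

### Third Example Embodiment

This embodiment proves the lower bound. It hides a random set whose density decreases gradually along the ground set.

**⟨Configuration of the Hard Instance⟩**

Now put $\Lambda=\log(2nkT)$. Choose $w$ with

$$w_0:=(10^5n\sqrt\Lambda)^{2/3}\le w\le n.$$

Set $\lambda=w^2/(50000n)$, $\tau=2\sqrt{w\Lambda}$ and $\eta=1-1/w$. Then $1\le\tau\le\lambda\le w/50000$.

For a set $S$, an element $v\in[n]$ and a threshold $i\in\{0,\dots,n\}$, define

$$c_v(i)=(1-S_v)\sum_{v\le t<i}\eta^{t-v}+S_v\sum_{i\le t<v}\eta^{v-t-1}\ \in[0,w].$$

For $r\in[0,1]^n$, put

$$h_r(S;i,j)=\sum_v\big[r_vc_v(i)+(1-r_v)c_v(j)\big]-\lambda(i-j),\qquad f_r(S)=\min_{0\le j\le i\le n}h_r(S;i,j).$$

The increment $d_{tv}=c_v(t+1)-c_v(t)$ equals $(1-S_v)\eta^{t-v}$ for $v\le t$, and $-S_v\eta^{v-t-1}$ for $v>t$. It is nonincreasing in $S_v$. Hence $h_r$ is jointly submodular in $(S,i,j)$. The constraint $j\le i$ defines a sublattice. Taking the meet and join of two minimizing triples shows that $f_r$ is submodular.

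Also $|f_r|\le nw$. For a set $R$, the choice $(i,j)=(n,0)$ gives

$$f_R(R)\le-\lambda n. \tag{9}$$

Let $p_v=2/3-v/(3n)$ for $0\le v\le n$. The hidden set $R$ contains each $v\in[n]$ independently with probability $p_v$.

For fixed $S$, write $C(i)=\sum_vc_v(i)$ and $C_*=\min_iC(i)\ge0$. Then

$$h_r(S;i,j)=C(j)+\sum_{t=j}^{i-1}\Big(\sum_vr_vd_{tv}-\lambda\Big). \tag{10}$$

**⟨Auxiliary Theorem 6⟩** *If $z=i-j\ge192\lambda$, then $h_p(S;i,j)\ge C_*+\lambda z$ for every $S$. Consequently, $f_p\ge-192\lambda^2$.*

*Proof.* Put $a_t=\sum_{v\le t}d_{tv}$ and $b_t=-\sum_{v>t}d_{tv}$. Both lie in $[0,w]$. Let $m_t=a_t+b_t$ and $D_t=a_t-b_t=C(t+1)-C(t)$. Since $p_v-p_t=(t-v)/(3n)$,

$$\sum_vp_vd_{tv}=p_tD_t+\frac1{3n}\sum_v|t-v|\,|d_{tv}|\ \ge\ p_tD_t+\frac{(m_t-1)_+^2}{12n}.$$

The inequality holds because $|d_{tv}|\le1$, so mass at most $2x+1$ lies within distance $x$ of $t$.

By summation by parts, $C(j)+\sum_{t=j}^{i-1}p_tD_t$ is a convex combination of $C(j),\dots,C(i)$. Both endpoints have weight at least $1/3$. Therefore

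$$h_p(S;i,j)\ge C_*-\lambda z+\frac{C(i)+C(j)-2C_*}{3}+\sum_{t=j}^{i-1}\frac{(m_t-1)_+^2}{12n}. \tag{11}$$

Suppose first that $m_t>w/8$ for at least $z/8$ indices in $[j,i)$. Since $w\ge16$, the last sum is at least $zw^2/(24576n)\ge2\lambda z$.

Otherwise, $\sum_{t=j}^{i-1}m_t\le3zw/8$. The recursions $a_t=\eta a_{t-1}+1-S_t$ and $b_{t-1}=\eta b_t+S_t$ give

$$D_t-D_{t-1}=1-(a_{t-1}+b_t)/w\in[-1,1].$$

Thus $D_{i-1}-D_j\ge z-1-3z/8\ge z/2$, so either $D_{i-1}\ge z/4$ or $D_j\le-z/4$. Since $D$ is 1-Lipschitz, summing $\lceil z/4\rceil$ terms from the corresponding end gives $\max\{C(i),C(j)\}\ge C_*+z^2/32$. The third term of (11) is then at least $z^2/96\ge2\lambda z$.

This proves the first claim. For the remaining pairs, $h_p\ge-\lambda z\ge-192\lambda^2$. ∎

**⟨Auxiliary Theorem 7⟩** *For each fixed $S$, with probability at least $1-2ne^{-4\Lambda}$ over $R$,*

$$|f_R(S)-f_p(S)|\le\rho:=192\lambda\tau. \tag{12}$$

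*Proof.* We have $\sum_vd_{tv}^2\le2w$. By Hoeffding's inequality, with the stated probability, $|\sum_v(R_v-p_v)d_{tv}|\le\tau$ for all $t$. By (10), $|h_R-h_p|\le\tau(i-j)$.

Since $\tau\le\lambda$, Auxiliary Theorem 6 shows that both functions are at least $C_*$ when $i-j\ge192\lambda$. Both attain $C_*$ at a pair with $i=j$. Both minima are therefore attained with $i-j\le192\lambda$, and (12) follows. ∎

**⟨Effects⟩**

**⟨Theorem 3⟩** *There is a constant $c>0$ such that, whenever $\Lambda=\log(2nkT)\le cn$, every randomized algorithm has an instance with*

$$\mathbb EE_T\ \ge\ c\,\min\Big\{1,\ \Big(\frac n{\Lambda T}\Big)^{1/3},\ \frac{(n/\Lambda)^{2/3}}{\sqrt T}\Big\}.$$

*This holds even if the $kT$ evaluations are fully adaptive and may revisit earlier samples.*

*Proof.* Put $\kappa=\min\{1/(2nw),\ 1/(4\rho\sqrt T)\}$. Given $R$, a sample uses one Bernoulli variable $\xi$ of mean $1/(4T)$:

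$$\hat f(S)=\begin{cases}\kappa f_p(S)+4T\xi\,\kappa\big(f_R(S)-f_p(S)\big)&\text{if (12) holds at }S,\\ \kappa f_R(S)&\text{otherwise.}\end{cases}$$

Its mean is the submodular function $\kappa f_R$. Its second moment is at most $1/4+4T\kappa^2\rho^2\le1$. It is therefore an instance.

Fix the algorithm's random seed and run it with every answer given by $\kappa f_p$. Its $kT$ queries and its output do not depend on $R$. By Auxiliary Theorem 7, all these sets satisfy (12) with probability at least $3/4$. With probability at least $3/4$, all $T$ Bernoulli variables vanish.

When both events occur, the actual run coincides with this reference run, and

$$f_R(\hat S)\ge-192\lambda^2-\rho\ge-\lambda n/2.$$

By (9), the expected error averaged over $R$ is at least

$$\frac{\kappa\lambda n}{4}=\Omega\Big(\min\Big\{\frac wn,\ \frac n{\sqrt{w\Lambda T}}\Big\}\Big).$$

For small $c$, the interval $[w_0,n]$ is nonempty. Choose $w$ as its nearest point to $(n^4/(\Lambda T))^{1/3}$. The choices $w=n$, $w$ interior and $w=w_0$ give the three terms, respectively. ∎

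**Example 3-1.** Take $T=n^2$. Unlimited evaluation gives error $O(n^{-1/2})$. With polynomially many evaluations, the optimal error is $\tilde\Theta(n^{-1/3})$, and Theorem 1 attains it with $k=n$. By Theorem 3, error $O(n^{-1/2})$ requires $k\ge\exp(\Omega(n^{1/4}))$.

### Other Example Embodiments

**(Supplementary Note 1)** Theorem 2 also holds on a known distributive lattice $\mathcal L\subseteq2^{[n]}$ containing $\emptyset$ and $[n]$. Let $\bar S$ be the least member of $\mathcal L$ containing $S$, and put $f^+(S)=f(\bar S)+2|\bar S\setminus S|$.

The function $f+2|\cdot|$ is monotone and submodular on $\mathcal L$. Its composition with $S\mapsto\bar S$ is therefore submodular, and so is $f^+$. Moreover, $\min f^+=\min f$, $f(\bar S)\le f^+(S)$ and $\|f^+\|_\infty\le3n$.

Apply the proof to $f^+$, using the samples $\hat f_t(\bar S)$ for its unknown part. The model $Q_t$ of the known penalty is $\mathcal F_{t-1}$-measurable, so it cancels in the expectation of (7). Output the closure of the resulting set.

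**(Supplementary Note 2)** Theorems 1 and 2 apply to the bounded samples of Patent Literature 1. The samples in Theorem 3 take rare values as large as order $\sqrt T$, so no gap is claimed for bounded noise. Whether the rate of Theorem 2 is attainable in polynomial time for $T\gg n^2$ is left open.

## What is claimed is:

For independent samples on $2^{[n]}$ with submodular mean and pointwise second moments at most 1, for large $n$, and for $T\le e^{cn}$ with $c>0$ a small constant:

1. With $2n^3\le k\le n^{O(1)}$, the minimax error is $\tilde\Theta(\min\{1,(n/T)^{1/3},n^{2/3}/\sqrt T\})$.
2. For $T\le n^2$, this rate is attained in polynomial time with $k=n$.
3. Unlimited evaluation attains $O(\sqrt{n/T})$, and attaining this rate at $T=n^2$ requires $\exp(\Omega(n^{1/4}))$ evaluations.
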